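\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb}

\begin{document}
\sloppy
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\proof}{\emph{Proof.}\ \ }
\newcommand{\qed}{~~$\Box$}
\newcommand{\rz}{{\mathbb{R}}}
\newcommand{\SR}[1]{\Sigma_{#1}\rz}
\newcommand{\PR}[1]{\Pi_{#1}\rz}
\newcommand{\SP}[1]{\Sigma_{#1}\mathrm{P}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\Pol}{\mathrm{P}}
\newcommand{\PH}{\mathrm{PH}}
\newcommand{\RPH}{\rz\mathrm{PH}}
\newcommand{\orc}{{\cal O}}

\title{{\bf Uniqueness in multilevel polynomial programming\\ and the real polynomial hierarchy}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every fixed $k$, the optimal value of a $k$-level polynomial program over unit cubes is the unique
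solution of an $\exists\forall$ formula of polynomial size.
We use such descriptions to show that $\SR{k+1}=\NP^{\SR{k}}$ for every $k\ge2$, where the machine is an
ordinary Turing machine with binary queries.
Hence the real polynomial hierarchy is the classical polynomial hierarchy with an oracle for
$\exists\forall\rz$, and it collapses if any level from the second onwards is closed under complement.
We also show that deciding whether a $k$-level program, with objective given by an arithmetic circuit,
has a unique optimal solution is $\Pol^{\SR{k}}$-hard for $k\ge1$ and $\Pol^{\SR{k}}$-complete for $k\ge4$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
A \emph{$k$-level polynomial program} is an optimization problem
\begin{equation}
\label{eq:prog}
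\max_{x_1\in K_1}~\min_{x_2\in K_2}~\max_{x_3\in K_3}~\cdots~~ f(x_1,\ldots,x_k)
\end{equation}
in which $K_i=[0,1]^{n_i}$ and $f$ is an integer polynomial.
Throughout, $k$ is a constant and $f$ is given by an arithmetic circuit, that is, by a triangular system
of equations of degree at most two.
The case $k=1$ is a quadratically constrained program, and the case $k=2$ is a robust version of it.
We call $x_i$ the $i$th \emph{move}, and an \emph{optimal solution} is an optimal first move.

Deciding whether the value of (\ref{eq:prog}) is non-negative is complete for the class $\SR{k}$ of problems
that reduce to the theory of the reals with $k$ quantifier blocks, the first of them existential; see
B\"urgisser \& Cucker \cite{BuCu} and Schaefer \& \v{S}tefankovi\v{c} \cite{ScSt}.
The first two classes are better known as $\exists\rz$ and $\exists\forall\rz$.
The union of all of them is the \emph{real polynomial hierarchy} $\RPH$.
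It contains the classical hierarchy $\PH$, and it lies in PSPACE by the work of Renegar \cite{Renegar}.
Recent preprints place $\exists\rz$ \cite{Meiburg,OpenAI} and $\exists\forall\rz$ \cite{OpenAI} in the
counting hierarchy.

\paragraph{Uniqueness of optimal solutions.}
Papadimitriou \cite{Papa} proved that uniqueness of the optimal travelling salesman tour is complete for
$\Pol^{\NP}$.
Deineko, Klinz \& Woeginger \cite{DKW}, whose paper is our point of departure, obtained the same
classification for quadratic and for hyperbolic 0-1 programs.
Their upper bound first locates the optimal value by binary search, among integers or among short fractions,
and then asks the oracle for two solutions of that value.

This plan breaks down when the variables are continuous.
The value of (\ref{eq:prog}) is an algebraic number whose degree can be exponential, and two candidates for it
can share exponentially many leading digits.
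The usual encodings of such a number, by a polynomial with an isolating interval or with the signs of its
derivatives \cite{BPR}, have exponential length.
So it is not even clear what string the search should return.

\paragraph{Oracles and quantifiers.}
The same difficulty affects the hierarchy itself.
The classical levels satisfy $\SP{k+1}=\NP^{\SP{k}}$ by the theorem of Stockmeyer \cite{Stock76} and
Wrathall \cite{Wrathall}, and a collapse at one level spreads to all higher levels.
These facts rest on writing a witness into an oracle query.
Over the reals this is possible for machines that guess real numbers and pass them to the oracle, as in the
model of Blum, Shub \& Smale \cite{BSS}.
An assumption such as $\SR{k}=\PR{k}$, however, speaks only about binary inputs.
For the reals with addition and order but without multiplication, real quantifiers can be replaced by
Boolean ones; see Cucker \& Koiran \cite{CuKo}.
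With multiplication, we know of no earlier description of a level $\SR{k+1}$ by a Turing machine with an
oracle for $\SR{k}$.

\paragraph{Our results.}
We show that the value of (\ref{eq:prog}), and also sufficiently good moves, can be singled out as the unique
solutions of short $\exists\forall$ formulas.
Our main result, Theorem~\ref{th:main}, deduces that all but the two innermost real quantifier blocks can be
made Boolean:
\begin{equation}
\label{eq:main}
\SR{k+1}=\NP^{\SR{k}}\quad\mbox{for all $k\ge2$,}\qquad\mbox{and}\qquad \RPH=\PH^{\exists\forall\rz}.
\end{equation}
It follows that $\SR{k}=\PR{k}$ implies $\RPH=\SR{k}$ for $k\ge2$.
Together with the bound on $\exists\forall\rz$ from the preprint \cite{OpenAI}, it also follows that one fixed
level of the counting hierarchy contains all of $\RPH$.

Theorem~\ref{th:unique} returns to uniqueness.
For $k$-level programs the question is $\Pol^{\SR{k}}$-hard if $k\ge1$ and $\Pol^{\SR{k}}$-complete if $k\ge4$.
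For $k=3$ the matching upper bound holds with zero-error randomization.
We do not settle the case $k=1$ of (\ref{eq:main}), and we have no matching upper bound for uniqueness if $k\le2$.

Section~\ref{sec:prel} collects tools, and Section~\ref{sec:names} constructs the short descriptions.
Section~\ref{sec:oracle} treats the hierarchy, and Section~\ref{sec:unique} treats uniqueness.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Technical preliminaries}
\label{sec:prel}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Our formulas are first-order formulas over $\rz$ with atoms $q=0$, $q\ge0$ and $q>0$.
Here $q$ is a circuit with constants $0,1$ and gates $+,-,\times$.
The \emph{size} of a formula or program is the length of its binary encoding.
A \emph{$\Sigma_k$ formula} is a prenex formula with $k$ alternating quantifier blocks (possibly empty) that
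starts with $\exists$.
The class $\SR{k}$ consists of the binary languages with a polynomial time many-one reduction to the set of
true $\Sigma_k$ sentences, and $\PR{k}$ consists of their complements.
Allowing circuits does not alter these classes, as gate values can become variables of the last block.
By repeated squaring, $t^e$ and $2^e$ have circuits with $O(\log e)$ gates.
We write $\orc$ for the set of true $\Sigma_2$ sentences.

Programs may depend on a vector $p$ of real parameters, and may have empty moves.
The value $V(p)$ is a locally Lipschitz semialgebraic function of $p$.
As all extrema are attained, $V(p)\ge v$ and $V(p)>v$ are $\Sigma_k$ formulas.
Polynomial bounds may depend on $k$.
The word \emph{eventually} means for all sufficiently large values of a variable.

We freely use the following facts on semialgebraic sets and maps \cite{Dries}.
A subset of $\rz$ is a finite union of points and intervals.
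A function of one variable is continuously differentiable outside a finite set.
Witnesses for an existential quantifier can be chosen as a semialgebraic function of the free variables.
If all fibres of a map over its image have dimension $d$, then the dimension of the domain exceeds that of
the image by $d$.

\begin{proposition}
\label{pr:qe}
(Renegar \cite{Renegar}; Basu, Pollack \& Roy \cite[Chapter 14]{BPR})\\
For every $k$ there is a polynomial $\pi$ with the following property.
Let $\varphi(p,y)$ be a formula of size $L$ with at most $k$ quantifier blocks, and let $D=2^{\pi(L)}$.
For every real vector $p$, some non-zero polynomial $H(y)$ of degree less than $D$ vanishes on the boundary
of $\{y:\varphi(p,y)\}$.
If there are no parameters $p$, then $H$ can be chosen with integer coefficients of bit length less than $D$.
\qed
\end{proposition}

Indeed, the cited results give an equivalent quantifier-free formula in which the number of polynomials, their
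degrees and their bit lengths are at most exponential in a polynomial of $L$.
For $H$ one takes the product of those polynomials that do not vanish identically at the given $p$.
Note that a set with empty interior is contained in its boundary.
Cauchy's bound on the roots of a polynomial yields two consequences.
\begin{itemize}
\item[(B1)] A subset of $\rz$ defined without parameters has fewer than $D$ boundary points.
Each boundary point $y\ne0$ satisfies $2^{-D}<|y|<2^D$.
\item[(B2)] For a subset of $\rz^2$ defined with parameters, each boundary point $(t,y)$ with $y\ne0$ and $t$
sufficiently large satisfies $t^{-D}<|y|<t^D$.
The exponent $D$ does not depend on the parameters.
\end{itemize}

We also need the real Cook--Levin theorem and the relativized hashing test for the size of a set.

\begin{proposition}
\label{pr:cook}
(Blum, Shub \& Smale \cite{BSS}; see also \cite{BuCu})\\
Let $A\in\SR{k}$ with $k\ge1$.
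In time polynomial in $m$ one can compute a $\Sigma_k$ formula $\psi(w_1,\ldots,w_m)$ that holds for a string
$w\in\{0,1\}^m$ if and only if $w\in A$.
\qed
\end{proposition}

\begin{proposition}
\label{pr:count}
(Sipser \cite{Sipser}; Stockmeyer \cite{Stock85})\\
For every string $w$ let $W_w$ be a set of strings of polynomial length, and suppose that the relation
$u\in W_w$ is in $\Pol^{\orc}$.
Then some predicate in $\SP{2}^{\orc}$, of $w$ and a binary integer $t\ge0$, is true whenever $|W_w|\le t$
and false whenever $|W_w|>3t/2$.
\qed
\end{proposition}

Schaefer \& \v{S}tefankovi\v{c} \cite{ScSt} showed that bounded quantifiers suffice at every level of $\RPH$.
We need a variant of their result with parameters, which has a short proof once circuits are allowed.

\begin{lemma}
\label{le:normal}
Let $k\ge1$.
From a $\Sigma_k$ formula $\psi(p)$ one can compute in polynomial time a $k$-level program whose value satisfies
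the following for every 0-1 vector $b$:
if $\psi(b)$ is true then $V(b)=0$, and otherwise $V(b)\le-1$.
\end{lemma}
\proof
By induction on $k$ we construct a $k$-level program with one further parameter $t$ and with value $U(p,t)$,
such that for every real $p$
\begin{equation}
\label{eq:event}
\psi(p) ~\Longleftrightarrow~ \mbox{eventually } U(p,t)\ge0.
\end{equation}
As $U$ is semialgebraic, failure of the right hand side means that eventually $U(p,t)<0$.

For $k=1$, push the negations into the atoms and rewrite $\psi$ as $\exists z\,(q(p,z)=0)$.
To this end replace $r\ge0$, $r>0$, $r\ne0$ by $r-u^2=0$, $ru^2-1=0$, $ru-1=0$ with new variables $u$, and express
conjunctions by sums of squares and disjunctions by products.
Let $U(p,t)$ be the maximum of $-q(p,z)^2$ over $z\in[-t,t]^n$.
Here and below, an affine substitution turns the domain into a unit cube.

For $k\ge2$ write $\psi(p)$ as $\exists x\,\neg\chi(p,x)$ with a $\Sigma_{k-1}$ formula $\chi$, and let
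$U_\chi(p,x,t)$ be the value function for $\chi$.
Apply (B2) to the graph of $t\mapsto U_\chi(p,x,t)$.
It gives an even $D$ such that eventually $U_\chi<-t^{-D}$ whenever $\chi(p,x)$ is false.
Thus $W=-t^DU_\chi-1$ is eventually positive if $\chi(p,x)$ is false, and eventually negative otherwise.
Moreover $W$ is the value of a program with $k-1$ levels that starts with a minimum.
For $T\ge s>0$ define
\[
Y(p,s,T) ~=~ \max_{x\in[-s,s]^n}~\min_{t\in[s,T]}~W(p,x,t).
\]
This is a $k$-level program, since $t$ can join the first move of $W$.

If $\psi(p)$ is true, then $Y(p,s,T)\ge0$ for all large $s$ and all $T\ge s$.
Suppose that $\psi(p)$ is false.
Then every $x$ has some $t\ge s$ with $W(p,x,t)<0$, and compactness of $[-s,s]^n$ yields a $T$ with
$Y(p,s,T)<0$.
Let $T(s)$ be the infimum of these $T$.
The point $(s,T(s))$ is on the boundary of $\{(s,T):T\ge s>0,\ Y(p,s,T)<0\}$, so (B2) gives an exponent $D'$
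with $T(s)<s^{D'}$ eventually.
As $Y$ is non-increasing in $T$, the function $U(p,s)=Y(p,s,s^{D'})$ satisfies (\ref{eq:event}).
The induction is complete, and each of its $k$ steps takes polynomial time.

We may assume $U\le0$.
This holds for $k=1$.
For $k\ge2$ we multiply the objective by a new variable in $[0,1]$ that belongs to the second move, which
replaces $U$ by $\min\{U,0\}$.
Now apply (B1) to the sets $\{t:U(b,t)=0\}$.
We obtain a number $t_0$ with a small circuit such that for all 0-1 vectors $b$, the equation $U(b,t_0)=0$ is
equivalent to $\psi(b)$.
A second application, to the sets $\{U(b,t_0)\}$, gives a number $M$ with a small circuit such that all
non-zero values $U(b,t_0)$ are at most $-1/M$.
We take $V(p)=M\cdot U(p,t_0)$.
\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Short names for values and moves}
\label{sec:names}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
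A \emph{name} of a point $a\in\rz^n$ is a $\Sigma_2$ formula without parameters whose only solution is $a$.
We name the value of a program in two steps.
First we trap it in a finite set that has an existential definition, however large $k$ is.
Then we show that every member of such a set has a short name.

The first step iterates first-order optimality conditions.
It borrows the chain rule along curves from the conservative fields of Bolte \& Pauwels \cite{BoPa}, which
Pauwels \cite{Pauwels} applied to min-max problems.
We drop the requirement that the moves be optimal, and this removes all universal quantifiers.

Recall Clarke's generalized gradient $\partial g(y)$ of a locally Lipschitz function $g$
\cite[Chapter 2]{Clarke}.
It is the convex hull of all limits of $\nabla g(y_i)$, where $y_i\to y$ and $g$ is differentiable at $y_i$.
It is non-empty and compact, the map $\partial g$ is locally bounded and has a closed graph, and every
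direction $d$ satisfies
\begin{equation}
\label{eq:clarke}
\min_{\zeta\in\partial g(y)}\zeta\cdot d ~\le~ \liminf_{\tau\downarrow0}\,\frac{g(y+\tau d)-g(y)}{\tau}.
\end{equation}

\begin{lemma}
\label{le:finite}
For a $k$-level program with value $V(p)$ there is an existential formula $C(p,v)$ of polynomial size such that
for every real vector $p$, the set $\{v:C(p,v)\}$ is finite and contains $V(p)$.
\end{lemma}
\proof
We may assume that there is at least one parameter.
Call a semialgebraic set $\Lambda\subseteq\rz^m\times\rz\times\rz^m$ a \emph{front} if every semialgebraic curve
$\tau\mapsto(p(\tau),v(\tau),\xi(\tau))$ in $\Lambda$ satisfies $v'=\xi\cdot p'$ for all but finitely many $\tau$.
The front \emph{covers} a function $g$ if it contains $(p,g(p),\xi)$ for all $p$ and all $\xi\in\partial g(p)$.

For fixed $p$, only finitely many $v$ occur in a front.
Otherwise these values would fill an interval, and choosing $\xi$ as a function of $v$ would give a curve with
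$v'=1$ and $p'=0$.
It therefore suffices to cover $V$ by a front with a short existential definition.

The triples $(y,f(y),\nabla f(y))$ form a front that covers the objective $f$.
We eliminate the moves from the inside out.
Suppose that $\Lambda$ covers $g(p,x)$, where $p\in\rz^m$ now includes the earlier moves, and let
$h(p)=\max_{x\in[0,1]^n}g(p,x)$; a minimum is handled by changing signs.
Define
\begin{align*}
\Lambda_1&=\{(p,v,\xi):\ \exists x,\eta\ \ ((p,x),v,(\xi,\eta))\in\Lambda
\mbox{ and } x_j(1-x_j)\eta_j=0 \mbox{ for all } j\},\\
\Lambda_2&=\{(p,v,\xi):\ \xi \mbox{ is a convex combination of some } \xi_0,\ldots,\xi_m
\mbox{ with } (p,v,\xi_i)\in\Lambda_1\}.
\end{align*}
The set $\Lambda_2$ is defined existentially from $m+1$ copies of the formula for $\Lambda$.
So the size is still polynomial after $k$ eliminations.

We check that $\Lambda_2$ is a front.
Along a curve in $\Lambda_1$ choose $x$ and $\eta$ semialgebraically.
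Outside a finite set, all functions are differentiable and $v'=\xi\cdot p'+\eta\cdot x'$.
If $\eta_j\ne0$ at such a point, then $x_j\in\{0,1\}$ nearby and hence $x_j'=0$.
Thus $\eta\cdot x'=0$, and $\Lambda_1$ is a front.
Along a curve in $\Lambda_2$ choose the $\xi_i$ semialgebraically.
Then $v'=\xi_i\cdot p'$ holds for all $i$ outside a finite set, and so does $v'=\xi\cdot p'$.

We check that $\Lambda_2$ covers $h$.
Let $A$ be the set of pairs $(p,\xi)$ for which there are a maximizer $x$ of $g(p,\cdot)$ on the cube and a vector
$\eta$ with $(\xi,\eta)\in\partial g(p,x)$ and $x_j(1-x_j)\eta_j=0$ for all $j$.
Every such pair has $(p,h(p),\xi)\in\Lambda_1$.
The set $A$ is closed, because the cube is compact and $\partial g$ is locally bounded with a closed graph.
Let $h$ be differentiable at $p$, let $x$ be a maximizer, and let $J=\{j:0<x_j<1\}$.
For every $u$, every $w$ supported on $J$, and small $\tau>0$ we have
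\[
g(p+\tau u,x+\tau w)-g(p,x) ~\le~ h(p+\tau u)-h(p).
\]
By (\ref{eq:clarke}), some $(\xi,\eta)\in\partial g(p,x)$ satisfies $\xi\cdot u+\eta\cdot w\le\nabla h(p)\cdot u$.
Hence no hyperplane strictly separates $(\nabla h(p),0)$ from the projection of $\partial g(p,x)$ onto the
coordinates $(\xi,\eta_J)$.
This projection is compact and convex, so it contains that point, and $(p,\nabla h(p))\in A$.
Since $A$ is closed, it also contains $(p,\xi)$ for every $p$ and every limit $\xi$ of gradients of $h$ at points
tending to $p$.
Carath\'eodory's theorem now shows that $\Lambda_2$ covers $h$.
\qed

\bigskip
The second step cannot use the digits of the numbers, as the informative digits may lie exponentially far out.
Instead we recognize a number by the positions of its neighbours.
The counting argument is the one behind Littlestone's mistake trees \cite{Littlestone}, and the repeated removal
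of easily recognized points resembles the recursive teaching of Zilles \& al \cite{Zilles}.
What keeps the formula short is the order on $\rz$: two points suffice to cut away an entire layer.

\begin{lemma}
\label{le:name}
Let $\varphi(p,u)$ be an existential formula of size at most $L$, and let $p$ be a (possibly empty) vector with a
name of size at most $L$.
If the set $S=\{u\in\rz:\varphi(p,u)\}$ is finite, then each of its elements has a name of size polynomial in $L$.
\end{lemma}
\proof
Both $S$ and its difference set have $\Sigma_2$ definitions of polynomial size without parameters.
By (B1) there is a number $D$ with $\log D$ polynomial in $L$ such that $N=|S|<D$, and such that distinct elements
of $S$ are at distance between $2^{-D}$ and $2^D$.
For integers $|e|\le D$ and $0\le j\le4N$ define the \emph{test}
\[
T_{e,j}(u):\qquad \exists z\in S\quad j\,2^e\le z-u<(j+1)\,2^e.
\]
Every test is an existential formula in $(p,u)$ of polynomial size.

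We claim that any two points $x<x'$ of $S$ are told apart by some test.
Let $\delta=x'-x$, and let $y\ge x'$ be the first point of $S$ for which $(y,y+2\delta]$ misses $S$.
Then $y-x\le2N\delta$.
Choose $e$ with $\delta/2<2^e\le\delta$, and put $j=\lfloor(y-x)/2^e\rfloor\le4N$.
The point $y$ witnesses $T_{e,j}(x)$.
A witness $z$ for $T_{e,j}(x')$ would satisfy
\[
y ~\le~ y+\delta-2^e ~<~ x'+j\,2^e ~\le~ z ~<~ x'+(j+1)\,2^e ~\le~ y+2\delta,
\]
contrary to the choice of $y$.
This proves the claim.

A \emph{literal} is a test or a negated test.
Let $n=\lfloor\log_2N\rfloor$.
A point $x$ of a set $X\subseteq S$ is \emph{exposed} in $X$ if some conjunction of at most $n$ literals holds for
$x$ and for no other point of $X$.
Fix the point $s\in S$ that we want to name, and start with $X_0=S$.
If $s$ is exposed in $X_i$, stop.
Otherwise let $a_i<s<b_i$ be the nearest points on either side of $s$ that are exposed in $X_i$, with
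$a_i=-\infty$ or $b_i=+\infty$ if there is none, and let $X_{i+1}=X_i\cap(a_i,b_i)$.
The set $X_{i+1}$ contains $s$, and none of its points is exposed in $X_i$.

We show by induction that the following holds for every $i\le n+1$ for which $X_i$ is defined.
\begin{quote}
A conjunction of at most $n+1-i$ literals that holds for some point of $X_i$ holds for at least $2^i$ points
of $S$.
\end{quote}
The case $i=0$ is clear.
Let $F$ be a conjunction of at most $n-i$ literals that holds for $x\in X_{i+1}$.
As $x$ is not exposed in $X_i$, a second point $x'\in X_i$ satisfies $F$.
Take a test $T$ that tells $x$ and $x'$ apart.
Each of $F\wedge T$ and $F\wedge\neg T$ holds for a point of $X_i$, and thus for at least $2^i$ points of $S$.
So $F$ holds for at least $2^{i+1}$ points.

If $X_{n+1}$ were defined, the empty conjunction would give $N\ge2^{n+1}$.
Hence $s$ is exposed in $X_r$ for some $r\le n$.

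The name of $s$ has the free variable $u$.
It existentially quantifies $p$ and one variable for each finite $a_i$ and $b_i$ with $i<r$, and it asserts the name
of $p$.
Give $u$ the index $r$, and give the variables for $a_i$ and $b_i$ the index $i$.
A variable of index $i$ is required to lie in $S$, to lie strictly between the variables for $a_j$ and $b_j$ for
all $j<i$ (infinite bounds are omitted), and to satisfy the conjunction that exposes its intended value in $X_i$.
By induction on the index, these conditions force every variable to its intended value.
There are $O(n^2)$ literals, each of them existential or universal.
So the prenex form is a $\Sigma_2$ formula of polynomial size.
\qed

\bigskip
The two lemmas combine into the following theorem.

\begin{theorem}
\label{th:value}
For every fixed $k$, the value of a $k$-level program without parameters has a name whose size is polynomial in the
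size of the program.
\qed
\end{theorem}

We turn from values to moves.
Let $g(p,x)$ denote the value of a program once its first move has been fixed to $x\in[0,1]^n$.

\begin{lemma}
\label{le:move}
Consider a $k$-level program of size at most $L$, a parameter vector $p$ with a name of size at most $L$, and an
integer $\theta$ with $|\theta|\le L$.
If $V(p)\ge\theta+1$, then some move $a\in[0,1]^n$ with $g(p,a)\ge\theta$ has a name of size polynomial in $L$.
\end{lemma}
\proof
For $0\le i\le n$ let $G_i(t_1,\ldots,t_i)$ be the maximum of $g(p,t_1,\ldots,t_n)$ over
$t_{i+1},\ldots,t_n\in[0,1]$.
This is the value of a $k$-level program with parameters $p,t_1,\ldots,t_i$.
Let $C_i$ be its formula from Lemma~\ref{le:finite}, and define
\[
Z ~=~ \{(t,c)\in\rz^n\times\rz^n:\ \mbox{each $i\ge1$ has } t_i=0 \mbox{ or } C_i(p,t_1,\ldots,t_i,c_i)\}.
\]
For $I\subseteq\{1,\ldots,n\}$ consider the part of $Z$ where the first alternative holds for $i\in I$ and the
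second one for $i\notin I$.
Its projection onto the $n$ coordinates $c_i$ with $i\in I$ and $t_i$ with $i\notin I$ has finite fibres.
Therefore $\dim Z\le n$.
Consequently the set $B$ of all $c$ for which $Z_c=\{t:(t,c)\in Z\}$ is infinite has empty interior.

A semialgebraic set is infinite exactly if it contains pairs of distinct points that are arbitrarily close.
So $B$ has a definition of polynomial size with two quantifier blocks.
By Proposition~\ref{pr:qe} it lies in the zero set of a non-zero polynomial of degree less than $D$, where
$\log D$ is polynomial in $L$.
Such a polynomial does not vanish on a grid with $D$ values per coordinate.
We take these values from $n$ disjoint subintervals of $(\theta,\theta+1)$, and obtain a rational vector
$c\notin B$ of polynomial bit length with
\[
\theta+1 ~=~ c_0 ~>~ c_1 ~>~ \cdots ~>~ c_n ~>~ \theta.
\]

Now choose $a_1,\ldots,a_n\in[0,1]$ one after the other so that $G_i(a_1,\ldots,a_i)\ge c_i$; for $i=0$ this is the
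assumption $V(p)\ge c_0$.
In step $i$, the continuous function $t\mapsto G_i(a_1,\ldots,a_{i-1},t)$ has a maximum of at least $c_{i-1}$
on $[0,1]$.
If its value at $0$ is at least $c_i$, put $a_i=0$.
Otherwise it takes the value $c_i$ at some point of $[0,1]$, and we let $a_i$ be this point.
In the end $g(p,a)\ge c_n>\theta$ and $a\in Z_c$.

The $n$ coordinate projections of $Z_c$ are finite subsets of $\rz$, and they have existential definitions of
polynomial size with parameter $p$.
Lemma~\ref{le:name} provides a short name for every $a_i$, and the conjunction of these names is a name for $a$.
\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Oracles for the real hierarchy}
\label{sec:oracle}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
We begin with the routine direction of (\ref{eq:main}).

\begin{lemma}
\label{le:easy}
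For every $k\ge1$ we have $\NP^{\SR{k}}\subseteq\SR{k+1}$.
If $\SR{k}=\PR{k}$, then $\NP^{\SR{k}}=\SR{k}$.
\end{lemma}
\proof
Pad all queries to a common length, and quantify existentially over the bits of an accepting computation,
including its queries and answers.
By Proposition~\ref{pr:cook}, validity of the computation steps is expressed by an existential formula,
correctness of a positive answer by a $\Sigma_k$ formula, and correctness of a negative answer by the negation of
a $\Sigma_k$ formula.
Together they form a $\Sigma_{k+1}$ sentence.
If $\SR{k}=\PR{k}$, then Proposition~\ref{pr:cook} supplies $\Sigma_k$ formulas for the negative answers as well.
\qed

\bigskip
For the other direction fix $k\ge3$ and consider a $\Sigma_k$ sentence.
Apply Lemma~\ref{le:normal}, and replace the objective $f$ by $2kf+k$.
The resulting program has value $k$ if the sentence is true, and value at most $-k$ otherwise.
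Let $g_j(a_1,\ldots,a_j)$ be its value after the first $j$ moves have been fixed.

Two players Max and Min now play a game on binary strings.
In round $j=1,\ldots,k-2$, the player who owns the $j$th move submits a string of length at most $\ell_j$, which
should be a name of a point $a_j\in K_j$.
The first player who submits anything else loses.
If all strings are proper, then Max wins if and only if $g_{k-2}(a_1,\ldots,a_{k-2})\ge0$.
The bounds $\ell_j$ are fixed in increasing order of $j$.
We let $\ell_j$ be the bound of Lemma~\ref{le:move} for the $j$th move and for thresholds $|\theta|\le k$, when the
earlier moves are parameters with names of sizes at most $\ell_1,\ldots,\ell_{j-1}$.
For the moves of Min, the lemma is applied to the negated objective.
As $k$ is constant, all $\ell_j$ are polynomially bounded.

Suppose that the sentence is true.
Then Max can maintain $g_j\ge k-j$ as long as Min submits proper names.
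Indeed, a move of Min never lowers the value, and Lemma~\ref{le:move} with $\theta=k-j$ gives Max a suitable name in
round $j$.
So Max has a winning strategy.
If the sentence is false, then Min can maintain $g_j\le-(k-j)$ in the same way and wins.

The winner of a finished game can be determined in $\Pol^{\orc}$.
A $\Sigma_2$ formula $\nu$ names a point of $K_j$ if and only if $\exists x\in K_j\ \nu(x)$ is true and
$\exists x,x'\,(x\ne x'\wedge\nu(x)\wedge\nu(x'))$ is false.
Both are $\Sigma_2$ sentences after prenexing.
If the submitted strings $\nu_1,\ldots,\nu_{k-2}$ are proper and $x_{k-1}$ is maximized, then Max wins exactly if
\[
\exists a_1,\ldots,a_{k-2}~\Bigl(\,\bigwedge_j\nu_j(a_j)~\wedge~
\exists x_{k-1}\in K_{k-1}~\forall x_k\in K_k~~f(a_1,\ldots,a_{k-2},x_{k-1},x_k)\ge0\Bigr).
\]
This again is a $\Sigma_2$ sentence.
If $x_{k-1}$ is minimized, then the same sentence with $f<0$ in place of $f\ge0$ says that Min wins.

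We have expressed the truth of a $\Sigma_k$ sentence by $k-2$ alternating Boolean quantifier blocks, the first one
existential, in front of a predicate in $\Pol^{\orc}$.
By the relativized theorem of Stockmeyer and Wrathall \cite{Stock76,Wrathall}, this means
$\SR{k}\subseteq\SP{k-2}^{\orc}$.
Conversely, Lemma~\ref{le:easy} and induction on $k$ give
$\SP{k-2}^{\orc}\subseteq\NP^{\SR{k-1}}\subseteq\SR{k}$.
So the three classes coincide, and we arrive at our main result.

\begin{theorem}
\label{th:main}
For every $k\ge2$ we have $\SR{k+1}=\NP^{\SR{k}}=\SP{k-1}^{\,\exists\forall\rz}$.
In particular $\RPH=\PH^{\exists\forall\rz}$.
\qed
\end{theorem}

Below, the levels of the counting hierarchy are $\mathrm{C}_0\Pol=\Pol$ and
$\mathrm{C}_{j+1}\Pol=\mathrm{PP}^{\mathrm{C}_j\Pol}$.

\begin{corollary}
\label{co:collapse}
The following implications hold.
\begin{itemize}
\item[(a)] If $\SR{k}=\PR{k}$ for some $k\ge2$, then $\RPH=\SR{k}$.
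\item[(b)] If $\exists\forall\rz\subseteq\PH$, then $\RPH=\PH$.
If $\exists\forall\rz=\SP{2}$, then $\SR{k}=\SP{k}$ for all $k\ge2$.
\item[(c)] If $\exists\forall\rz\subseteq\mathrm{C}_j\Pol$, then $\RPH\subseteq\mathrm{C}_{j+2}\Pol$.
\end{itemize}
\end{corollary}
\proof
Part (a) follows by induction from Theorem~\ref{th:main} and the second statement of Lemma~\ref{le:easy}.
For (b), note that $\orc\in\SP{j}$ implies $\SP{i}^{\orc}\subseteq\SP{i+j}$.
For (c), Toda's theorem \cite{Toda} relativizes and gives
$\PH^{\orc}\subseteq\Pol^{\mathrm{PP}^{\orc}}\subseteq\mathrm{C}_{j+2}\Pol$.
\qed

\bigskip
The preprint \cite{OpenAI} proves the hypothesis of (c) for some constant $j$.
With that result, the single class $\mathrm{C}_{j+2}\Pol$ contains the theory of the reals with any fixed number of
quantifier alternations.
Nothing else in this paper depends on \cite{OpenAI}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
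\section{Complexity of the uniqueness question}
\label{sec:unique}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
We prove containment first and hardness afterwards.
The containment proof keeps the two phases of \cite{DKW}, but it searches among names.

\begin{lemma}
\label{le:containment}
For $k\ge4$, the uniqueness question for $k$-level programs lies in $\Pol^{\SR{k}}$.
For $k=3$ it lies in $\mathrm{ZPP}^{\SR{3}}$.
\end{lemma}
\proof
By Theorem~\ref{th:value}, the value $V$ has a name of length at most $\ell$, for a known polynomial bound $\ell$.
With the oracle $\orc$ we can recognize names of real numbers and compare the numbers that they denote.
For a named number $\alpha$, the statements $V\ge\alpha$ and $V>\alpha$ are $\Sigma_k$ sentences.

The first phase maintains an open interval around $V$ whose endpoints are named or infinite.
Let $W$ be the set of names of length at most $\ell$ that denote a number in this interval.
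For $\mu\in W$, let $W_{<\mu}$ and $W_{>\mu}$ consist of the names in $W$ that denote smaller and larger numbers
than $\mu$, respectively.
Call a pair $(t,\mu)$ with $0\le t\le2^{\ell+1}$ and $\mu\in W$ \emph{admissible} if the predicate of
Proposition~\ref{pr:count} accepts both of these sets with threshold $t$.
Admissibility lies in $\SP{2}^{\orc}=\SR{4}$.
So for $k\ge4$, a prefix search finds an admissible pair with the smallest $t$.

A median of $W$ is admissible with the threshold $\lfloor|W|/2\rfloor$.
Hence the pair that we find has $t\le|W|/2$, and both $W_{<\mu}$ and $W_{>\mu}$ have at most $3|W|/4$ elements.
We compare $V$ with the number denoted by $\mu$.
Either they are equal, or $\mu$ becomes an endpoint of the interval and $W$ loses a quarter of its elements.
Since $W$ always contains a name of $V$, equality occurs within $O(\ell)$ rounds.

For $k=3$ we instead draw $\mu$ uniformly from $W$.
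The relativized generator of Bellare, Goldreich \& Petrank \cite{BGP} does this in expected polynomial time with
an oracle in $\NP^{\orc}=\SR{3}$.
With probability at least $1/2$ both sides of $\mu$ have at most $3|W|/4$ elements, so the expected number of
rounds is $O(\ell)$.

The second phase uses the name of $V$ to ask whether two distinct first moves both guarantee a value of at
least $V$.
This is a single $\Sigma_k$ sentence, and the optimal solution is unique exactly if it is false.
\qed

\bigskip
For hardness, fix $k\ge1$.
We use the lexicographic encoding of oracle answers that is familiar from Krentel \cite{Krentel}.
Ties among real witnesses are broken by a rapidly decreasing sequence, which is a standard substitute for a generic
point \cite{Koiran}.

Consider a clocked polynomial time machine with a $\SR{k}$ oracle.
We may assume that on the given input it asks exactly $m-1$ queries, whatever the answers are.
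Call $b\in\{0,1\}^m$ \emph{feasible} if in the run with answers $b_1,\ldots,b_{m-1}$, every query answered by $1$ is
a positive instance and the output is $b_m$.
The vector $b^*$ of the true run is feasible.
Every other feasible vector has a $0$ at the first position where it differs from $b^*$.
So $b^*$ is the feasible vector with the largest value of $\beta(b)=\sum_i2^{m-i}b_i$.

By Proposition~\ref{pr:cook}, feasibility is expressed by a $\Sigma_k$ formula.
Lemma~\ref{le:normal} turns it into a program with objective $f(b,x_1,\ldots,x_k)$, whose value is $0$ for feasible
$b$ and at most $-1$ for all other 0-1 vectors $b$.
Let $g(b,x_1)$ be the value after the first move $x_1\in[0,1]^n$.

For a 0-1 vector $b$, let $N_b$ be the set of all $c\in\rz^n$ for which $2^{m+2}g(b,x_1)+c\cdot x_1$ has two
maximizers on $[0,1]^n$.
The maximum is a convex function of $c$, and every maximizer is a subgradient of it.
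As convex functions are differentiable almost everywhere, $N_b$ has empty interior.
Furthermore $N_b$ has a definition of polynomial size with a bounded number of quantifier blocks.
By Proposition~\ref{pr:qe} it lies in the zero set of a non-zero integer polynomial $H_b$ whose degree and
coefficient length are less than $D$, with the same $D\ge2$ for all $b$.
Put $c_j=2^{-D^j}$ for $j=1,\ldots,n$.
The univariate polynomial $H_b(\sigma,\sigma^D,\ldots,\sigma^{D^{n-1}})$ has the same non-zero coefficients as $H_b$,
so by Cauchy's bound it does not vanish at $\sigma=2^{-D}$.
Hence $c$ lies in none of the sets $N_b$.
Note that $0\le c\cdot x_1\le1$ on the cube.

The final program has the first move $(b,z,x_1)\in[0,1]^{m+1+n}$, the later moves $x_2,\ldots,x_k$, and the objective
\begin{equation}
\label{eq:hard}
2^{m+2}f(b,x_1,\ldots,x_k) \,+\, c\cdot x_1 \,+\, 4\beta(b) \,+\, z\,b_m \,-\, M\sum_{i=1}^m b_i(1-b_i).
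\end{equation}
Here $M/2$ exceeds, on the whole cube, the absolute value of every partial derivative with respect to some $b_i$ of
the sum of the first four terms.
A doubly exponential $M$ is enough.
After multiplication by $2^{D^n}$, the objective is an integer polynomial, and a circuit for it can be computed in
polynomial time.

Rounding a fractional $b_i$ to a nearest integer $\bar b_i$ gains at least $M|b_i-\bar b_i|/2$ in the last term
of (\ref{eq:hard}), and it loses strictly less in the other terms.
So every optimal solution has $b\in\{0,1\}^m$.
For feasible $b$, the best attainable value of (\ref{eq:hard}) lies between $4\beta(b)$ and $4\beta(b)+2$.
For infeasible $b$ it is at most $-2^{m+2}+4(2^m-1)+2<0$.
Therefore every optimal solution has $b=b^*$, and its part $x_1$ is uniquely determined because $c\notin N_{b^*}$.
Finally, $b^*_m=1$ forces $z=1$, whereas $b^*_m=0$ leaves $z$ arbitrary.
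Thus the optimal solution is unique if and only if the machine accepts.
Together with Lemma~\ref{le:containment} this proves our last theorem.

\begin{theorem}
\label{th:unique}
Consider the problem of deciding whether a $k$-level polynomial program, with objective given by an arithmetic
circuit, has a unique optimal solution.
For every fixed $k\ge1$ it is $\Pol^{\SR{k}}$-hard under polynomial time many-one reductions.
It is $\Pol^{\SR{k}}$-complete for $k\ge4$, and it lies in $\mathrm{ZPP}^{\SR{3}}$ for $k=3$.
\qed
\end{theorem}

We close with the meaning of these results for mathematical programming.
By Theorem~\ref{th:main}, the whole extra cost of continuous variables in a multilevel polynomial program is paid in
the two innermost levels.
For deciding the sign of the value, each further level of real decisions is exactly as powerful as a level of 0-1
decisions.
We do not know whether one continuous level already accounts for this cost, that is, whether
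$\exists\forall\rz=\NP^{\exists\rz}$.
Universal quantifiers enter our names only through the negated tests in Lemma~\ref{le:name}.
A version of that lemma with purely existential names would therefore give $\RPH=\PH^{\exists\rz}$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
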